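# Proportional Representation from a Few Answers per Person: A Quadratic Law for Representative Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Representative social choice (Qiu, 2024) models collective decisions on many issues that are made from a sample of individual opinions. Its generalization bounds concern the population's average score, and so allow a 49% minority to be ignored. We determine how well a sample can represent *every* group, in the sense of the core, when each sampled person answers only $k$ random issues.

The optimal error is $\Theta(1/k^2)$. It is attained for every bounded scoring rule and every candidate space of finite dimension, and it does not depend on how small the protected groups are. We also find the trade-off between asking more people and asking more questions. Error $\varepsilon$ becomes attainable at $k\asymp\varepsilon^{-1/2}$, after which the number of people needed is $2^{\Theta(1/(k\varepsilon))}$ up to polynomial factors. When utility is the rate of agreement, the lower bounds hold as soon as issues have three outcomes, whereas binary issues admit error $O(1/k^4)$. Our main tool is a system of issue-by-issue prices that replaces the gradient of Nash welfare and has an unbiased estimator from $k$ answers.

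## 1. Introduction

A government or a language model takes a position on far more issues than any citizen can be asked about. Qiu (2024) modeled this situation as a learning problem. A mechanism sees sampled individual-issue pairs and selects a profile from a restricted candidate space. If that space has small complexity, the profile with the best sample score has nearly the best population score.

A good average score, however, does not make a decision representative. Suppose that 51% of people share one feasible profile and the other 49% share an opposite one. The score maximizer sides with the first group on every issue. The standard remedy is the *core*, which entitles each group to decision power in proportion to its size. With complete information, a lottery in the core is found by maximizing Nash welfare, the mean logarithm of individual utility.

Sampling obstructs this remedy. Nash welfare weights each person by the reciprocal of her utility over *all* issues, and $k$ answers generally reveal that utility only to within $1/\sqrt k$. The estimate is least useful for neglected minorities, whose utilities are close to zero. Recruiting more people does nothing to improve it.

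We show that proportional representation is nevertheless possible. A fixed number $k$ of answers per person protects arbitrarily small groups with error $O(1/k^2)$. No mechanism achieves a better order in general, however many people it recruits.

**Applications.** The results apply wherever people are plentiful and each person's attention is scarce.

- *Public consultation.* Each resident comments on a few proposals, and the resulting policy must be fair to groups that nobody has identified in advance.
- *Legislation.* A lottery over platforms can be read as a weighted assembly whose members take turns deciding issues.
- *AI alignment.* Issues are prompts, candidates are policies, and $k$ is the number of labels known to come from the same annotator.

## 2. Related Work

**The Core of Public Decisions.** Certifying the core by personalized prices goes back to Lindahl equilibrium (Foley, 1970). Its relation to Nash welfare is developed by Fain, Goel and Munagala (2016), Fain, Munagala and Shah (2018), and Aziz, Bogomolnaia and Moulin (2019). These works assume known utilities. Our Lemma 5.1 is an approximate form of their certificate.

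**Proportionality from Limited Information.** Kehne (2026) bounds the number of complete approval ballots needed to elect a proportional committee. Halpern et al. (2023) use partial approval ballots, and Haghtalab et al. (2026) use pairwise comparisons. In the latter two works, the number of questions per voter grows with the committee size, and hence as the protected groups shrink. Their questions concern particular candidates and ours concern issues, so the models are not directly comparable.

Closest in spirit is the work of Ge, Halpern, Kehne and Vorobeychik (2026). They recover moments of a population with linear utilities and use them to approximate objectives such as Nash welfare. In their parametric model, two comparisons per voter identify the whole population. We assume nothing about preferences, and then no finite $k$ suffices for the exact core in general.

**Polynomial Methods in Statistics.** Learning a population from a few observations per member is studied by Tian, Kong and Valiant (2017) and Vinayak et al. (2019). We borrow their use of polynomial estimators and of bounds on Bernstein coefficients. Our lower bounds use Chebyshev moment matching, as in Wu and Yang (2019). Polynomial approximation of a person's total utility is not enough for our upper bound (Section 6.1). The price system that overcomes this is, to our knowledge, new.

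## 3. Problem Settings

We use the model of Qiu (2024), allowing lotteries and several answers per person.

**Issues and Population.** There is a countable set $\mathcal I$ of issues with a saliency distribution $\mathcal D_{\mathcal I}$. Each issue has $N$ outcomes, whose linear orders form the set $\mathrm{LO}(N)$. An individual is a profile $v:\mathcal I\to\mathrm{LO}(N)$, drawn from an unknown population $\mathcal D_{\mathcal P}$. We write $\mathbb E_i$ and $\mathbb E_v$ for expectations over issues and individuals. A *group* is a subpopulation, that is, a measure bounded above by $\mathcal D_{\mathcal P}$.

**Outcomes.** We are given a nonempty candidate space $\mathcal C\subseteq\mathrm{LO}(N)^{\mathcal I}$ and a scoring rule $s:\mathrm{LO}(N)^2\to[0,1]$. The *agreement rule* is $s(o,o')=\mathbf 1\{o=o'\}$. A *lottery* $q$ is a finitely supported distribution on $\mathcal C$. Its score on issue $i$ and its utility are
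$$X_{v,q}(i)=\mathbb E_{C\sim q}\,s(v(i),C(i)),\qquad u_v(q)=\mathbb E_i X_{v,q}(i).$$
Lotteries are necessary for proportionality, as the 51–49 example with two candidates shows.

We say that $\mathcal C$ has *dimension at most* $d\ge1$ if the functions $(o,i)\mapsto s(o,C(i))$, $C\in\mathcal C$, have empirical Rademacher complexity at most $\sqrt{d/n}$ on every sample of every size $n$. One can take $d=O(1+\log|\mathcal C|)$ for finite spaces and $d=O(1+\mathrm{VC}(\mathcal C))$ for binary issues.

**Samples.** A *record* consists of one random individual's orderings on $k$ independent random issues, together with those issues. A *depth-$k$ mechanism* maps $n\ge1$ independent records to a lottery. It may be randomized and may depend on $(\mathcal I,\mathcal D_{\mathcal I},\mathcal C,s)$. Qiu's sampling model is the case $k=1$. Our lower bounds also cover *adaptive* mechanisms, which choose up to $k$ issues for each individual in light of all previous answers.

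**Definition 3.1 (Core).** A group of mass $\beta>0$ *$\varepsilon$-blocks* $q$ if there is a lottery $q'$ such that all its members satisfy
$$\beta\,\bigl(u_v(q')-\varepsilon\bigr)>u_v(q).$$
The *$(\varepsilon,\alpha)$-core* consists of the lotteries that no group of mass at least $\alpha$ can $\varepsilon$-block.

**Remark 3.2.** The error $\varepsilon$ is multiplied by $\beta$. The guarantee therefore remains meaningful for groups of mass far below $\varepsilon$, to which an ordinary additive error would offer nothing.

> **Axiom: Probabilistic Core Stability, $\mathrm{PCS}(\varepsilon,\alpha,\delta)$.** For every population, the output lies in the $(\varepsilon,\alpha)$-core with probability at least $1-\delta$.

**Definition 3.3 (Representation Error).** The *representation error* $\varepsilon_k^*(s)$ is the infimum of the $\varepsilon\ge0$ with the following property. For every finite $\mathcal I$, every $\mathcal D_{\mathcal I}$ and $\mathcal C$, and all $\alpha,\delta\in(0,1)$, some depth-$k$ mechanism with some sample size satisfies $\mathrm{PCS}(\varepsilon,\alpha,\delta)$.

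## 4. Summary of Key Results

**The Quadratic Law (Theorem 1).** Every scoring rule has representation error at most $2/k^2$. For the agreement rule with $N\ge3$, the error is at least $4/(25k^2)$. With a single answer per person, the worst-case error over all $N$ and $s$ is exactly $1/4$.

**Generalization and Impossibility (Theorems 2 and 3).** For fixed $d$, $\alpha\le1/2$ and $\delta\le1/3$, the worst-case number of people needed for error $\varepsilon\to0$ is as follows.

| Answers per person | People needed |
|---|---|
| $k\le 1/\sqrt{20\varepsilon}$ | no number suffices |
| $2/\sqrt\varepsilon\le k\le 1/(\varepsilon\log(1/\varepsilon))$ | $2^{\Theta(1/(k\varepsilon))}$ |
| $k\ge 1/(\varepsilon\log(1/\varepsilon))$ | $\mathrm{poly}(1/\varepsilon)$ |

The upper bounds are linear in $d$, polynomial in $1/\alpha$, and independent of the number of issues.

**Binary Issues (Theorem 4).** For the agreement rule with $N=2$, the error is $O(1/k^4)$. Thus two outcomes behave differently from three.

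## 5. Representation from a Single Answer

We begin with a sufficient condition for the core and apply it at depth one. Whenever $v$, $q$ and $q'$ are understood, we abbreviate
$$X=X_{v,q},\qquad Y=X_{v,q'},\qquad x=u_v(q),\qquad y=u_v(q').$$

### 5.1 Price Certificates

A *price system* assigns a bounded nonnegative price $\pi(i)=\pi_{v,q}(i)$ to each individual and issue. Its *gap* is
$$G(q,q')=\mathbb E_v\mathbb E_i[\pi\,(Y-X)].$$
The gap is affine in $q'$, so it can be bounded by checking single candidates.

**Lemma 5.1 (Price Certificate).** *Let $\alpha,\tau\in(0,1)$, $\eta=\alpha\tau$ and $\varepsilon_0\ge0$. Suppose that the prices at $q$ satisfy, for all $v$ and $q'$:*

- **(P1)** $\mathbb E_i[\pi X]\le1$;
- **(P2)** $1+\mathbb E_i[\pi(Y-X)]\ge (y-\varepsilon_0)/(x+\eta)$ *whenever* $y\ge x$;
- **(P3)** $G(q,q')\le\tau$.

*Then $q$ lies in the $(\varepsilon_0+2\tau,\alpha)$-core.*

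Intuitively, (P1) gives everyone a unit budget. By (P2), the members of a blocking group would be willing to pay more than the whole population's budget for their alternative, which (P3) rules out.

### 5.2 Case Study: Maximum Likelihood

With one answer per person, the price may depend only on the score at the issue being priced. Take $\pi=1/(X+\eta)$. Then (P1) is immediate, and the Cauchy–Schwarz inequality gives
$$1+\mathbb E_i[\pi(Y-X)]\ \ge\ \mathbb E_i\frac{Y}{X+\eta}\ \ge\ \frac{(\mathbb E_i\sqrt Y)^2}{x+\eta}\ \ge\ \frac{y^2}{x+\eta}\ \ge\ \frac{y-1/4}{x+\eta}.$$
Condition (P3) is approximate first-order optimality for $\mathbb E_v\mathbb E_i\log(X+\eta)$. Under the agreement rule, this is the smoothed log-likelihood of a random answer. Fitting a mixture of candidates by maximum likelihood therefore achieves error $1/4$ in the limit. By comparison, the score maximizer in the 51–49 example is $\varepsilon$-blocked for every $\varepsilon<1$.

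## 6. Representation from Several Answers

**Theorem 1 (Quadratic Law).** *For every $N$, every scoring rule $s$ and every $k\ge1$,*
$$\varepsilon_k^*(s)\le\min\{1/4,\ 2/k^2\}.$$
*For the agreement rule with $N\ge3$, even if adaptive mechanisms are allowed,*
$$\varepsilon_k^*(s)\ \ge\ \Bigl(1-\frac1{N!-1}\Bigr)^2\frac1{4k^2}\ \ge\ \frac4{25k^2}.$$

Sections 6.1 and 6.2 establish the upper bound, and Section 6.3 the lower bound.

### 6.1 Scale-Free Prices

Nash welfare uses the price $1/x$ on every issue. A natural substitute is a nonnegative polynomial $p(x)$ of degree $k-1$, which can be estimated from a person's other answers. But (P1) requires $xp(x)\le1$ on $[0,1]$, and Markov's inequality for polynomials then gives $p(0)\le k^2$. So (P2) fails as $\eta\to0$, and small groups lose their certificate.

We instead let the price vary across issues and average over every scale on which the person's scores might lie.

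**Definition 6.1 (Scale-Free Prices).** A *ramp* is a polynomial $F$ that is nondecreasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. Given $F$ and $\eta>0$, put
$$Z=X+\eta,\qquad L(t)=\mathbb E_i\min\{tZ(i),1\},\qquad \pi(i)=\int_0^{1/Z(i)}F'(L(t))\,dt .$$

The ramp $F(u)=u$ gives the prices of Section 5.2. The following inequality is the central step of the paper.

**Lemma 6.2 (Price Inequality).** *For every ramp $F$ and every function $Y:\mathcal I\to[0,1]$ with mean $y$,*
$$\mathbb E_i[\pi Z]=1,\qquad \mathbb E_i[\pi Y]\ \ge\ \frac{y\,F(y)}{x+\eta}.$$
*Consequently (P1) and (P2) hold with $\varepsilon_0=\max_{u\in[0,1]}u(1-F(u))$.*

**Remark 6.3.** The factor $1/(x+\eta)$ is reproduced exactly, however small $x$ and $\eta$ are. The bounded degree of $F$ affects only the numerator. This is why the number of questions does not depend on the size of the protected groups.

**Lemma 6.4 (Steep Ramps).** *For each $m\ge1$ there is a ramp $F_m$ of degree at most $m$ with $u(1-F_m(u))\le\varepsilon_m$ on $[0,1]$, where $\varepsilon_1=1/4$ and $\varepsilon_m=2/m^2$ for $m\ge2$.*

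### 6.2 Proportional Generalization Bound

The prices of $F_m$ can be estimated from $m$ answers. Additional answers make the estimator smaller in magnitude.

**Lemma 6.5 (Unbiased Weights).** *Let $1\le m\le k$, and let $\pi$ be the prices of $F_m$. From $q$ and a record of $v$ on issues $i_1,\dots,i_k$, one can compute a weight $w$ with*
$$\mathbb E[w\mid v,i_1]=\pi_{v,q}(i_1),\qquad |w|\le w_{\max}:=m^3\,4^{m^2/k}/\eta .$$

**Definition 6.6 (Price Mechanism).** Given $m,\alpha,\tau$, set
$$\eta=\alpha\tau,\qquad \Lambda=2m^4/\eta^2,\qquad \gamma=\tau/(2\Lambda),\qquad T=\lfloor 8\Lambda\tau^{-2}\log(2/\eta)\rfloor+1 .$$
Split the records into $T$ equal batches and start from any candidate $q$. For each batch in turn:

1. Compute the weight $w$ of each record at the current $q$.
2. Find $C\in\mathcal C$ maximizing the batch average $\widehat G(q,C)$ of $w\cdot\bigl(s(v(i_1),C(i_1))-X_{v,q}(i_1)\bigr)$.
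3. If $\widehat G(q,C)\le3\tau/4$, output $q$. Otherwise replace $q$ by $(1-\gamma)q+\gamma C$.

If the batches run out, output the current $q$.

Step 2 is Qiu's scoring mechanism with signed weights. Step 3 is a conditional gradient step (Frank and Wolfe, 1956).

**Theorem 2 (Proportional Generalization Bound).** *Let $\mathcal C$ have dimension at most $d$, with $\mathcal I$ finite or infinite. Let $1\le m\le k$ and $\alpha,\tau,\delta\in(0,1)$. The price mechanism satisfies $\mathrm{PCS}(\varepsilon_m+2\tau,\alpha,\delta)$ with*
$$n=\widetilde O\Bigl(16^{m^2/k}\;\frac{m^{10}}{\alpha^4\tau^8}\,\bigl(d+\log\tfrac1\delta\bigr)\Bigr),$$
*where $\widetilde O$ hides logarithms of $m/(\alpha\tau)$. In particular, if $\varepsilon\in(0,1)$ and $k\ge2/\sqrt\varepsilon$, then $\mathrm{PCS}(\varepsilon,\alpha,\delta)$ is attained with*
$$n\le 2^{36/(k\varepsilon)}\cdot\mathrm{poly}\Bigl(\frac1{\alpha\varepsilon}\Bigr)\cdot\bigl(d+\log\tfrac1\delta\bigr).$$

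### 6.3 Proportional Impossibility

The obstacle to a smaller error is that a large group with a mild interest in a candidate can give the same answers as a small group with a strong interest. The two groups have different entitlements.

**Lemma 6.7 (Hidden Groups).** *Use the agreement rule. Let $2\le M\le N!-1$, $1\le m\le k$, $b\in(0,1]$, $\rho\in(0,1)$ and $\varepsilon\ge0$. Put*
$$a=\frac1{1+M\rho},\qquad \theta_0=\frac{\rho b}{m^2},\qquad \kappa=\sum_{l=m+1}^{k}\Bigl(\frac{2ekb}{l}\Bigr)^l .$$
*Suppose $0<\alpha<a$ and $0<\omega<a(1-\varepsilon/\theta_0)$. Then there are a finite issue set, a candidate space $\{C_1,\dots,C_M\}$ and $M$ populations such that:*

1. *In population $j$, every lottery in the $(\varepsilon,\alpha)$-core has $q(C_j)>\omega$.*
2. *For any adaptive depth-$k$ mechanism with $n$ individuals, the output distributions under any two of the populations are within total variation distance $n\kappa$.*

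Taking $m=k$ makes the populations indistinguishable, which gives the lower bound in Theorem 1. Smaller values of $m$ show that the exponential factor in Theorem 2 is necessary.

**Theorem 3 (Proportional Impossibility).** *Use the agreement rule with $N\ge3$, and let $k\ge1$ and $\varepsilon\in(0,1)$. There are a finite issue set and a space of two candidates on which every adaptive depth-$k$ mechanism satisfying $\mathrm{PCS}(\varepsilon,1/2,1/3)$ has*
$$n\ge\tfrac16\,2^{1/(250k\varepsilon)}.$$
*If $k\le1/\sqrt{20\varepsilon}$, the instance can be chosen so that no such mechanism exists.*

**Remark 6.8.** The hard instance has only two candidates, and only majorities need to be protected. The two costs therefore separate. The accuracy $\varepsilon$ determines how many questions each person must answer. The complexity of the candidate space and the size of the protected groups affect only how many people must be asked.

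### 6.4 The Binary Case

The hidden groups use a third option, which neither candidate offers, on most issues. Binary agreement leaves no such option. On each issue, a person's score is then one of two numbers, both known to the mechanism. Prices can exploit this knowledge.

**Theorem 4 (Binary Separation).** *For the agreement rule with $N=2$ and every $k\ge3$,*
$$\varepsilon_k^*(s)\le 240/\lfloor k/3\rfloor^4 .$$

**Remark 6.9.** This improvement depends on the scoring rule. Consider binary funding decisions, where a person scores 1 exactly when she and the candidate both say Yes. In Lemma 6.7 with $M=2$, replace each issue $i$ by the two questions "is your ordering $C_h(i)$?", for $h=1,2$. This halves all utilities, and each new question can be answered from one old question. The error for this binary rule is therefore again $\Theta(1/k^2)$.

## 7. Conclusion

We have determined, up to a constant factor, how proportional a decision can be when each person answers $k$ questions. We have also determined the order of the exponent in the number of people required.

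**Implications for AI Alignment.** Recording which labels came from the same annotator has a quantifiable value. Without this information the worst-case error is $1/4$, whatever the size of the dataset. With $k$ linked labels it is at most $2/k^2$. No demographic information or model of annotator types is needed, and training reduces to repeated weighted score maximization.

**Limitations and Future Directions.** We assume truthful answers, a known scoring rule, and a complete ordering on each sampled issue. The polynomial factors in Theorem 2 are not optimized, and Step 2 of the mechanism may be computationally hard. The sharp constant in Theorem 1 for $k\ge2$ remains open, as does the optimal rate for binary agreement.

## Appendix A. Proofs of the General Upper Bounds

### A.1 Proof of Lemma 5.1

Suppose that a group of mass $\beta\ge\alpha$ can $(\varepsilon_0+2\tau)$-block $q$ using $q'$. Put $h_v=1+\mathbb E_i[\pi(Y-X)]$. By (P1), $h_v\ge0$ for every individual. By (P3), $\mathbb E_vh_v\le1+\tau$.

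Each member of the group has $y>x$. Since $\eta\le\beta\tau$, each member also satisfies
$$0<x+\eta<\beta(y-\varepsilon_0-\tau).$$
By (P2) and $y-\varepsilon_0-\tau\le1$, members have
$$h_v>\frac{y-\varepsilon_0}{\beta(y-\varepsilon_0-\tau)}\ge\frac{1+\tau}\beta .$$
Hence $\mathbb E_vh_v>1+\tau$, a contradiction. ∎

### A.2 Proof of Lemma 6.2

Write $z=x+\eta=\mathbb E_iZ$. The function $L$ is Lipschitz and nondecreasing, with $L(0)=0$ and $L(1/\eta)=1$. For almost every $t$,
$$L'(t)=\mathbb E_i[Z\,\mathbf 1\{tZ<1\}]\le z,\qquad \Pr_i[tZ\ge1]=L(t)-tL'(t).$$
Also $L(t)\le tz$. By Fubini's theorem, every bounded function $V$ on $\mathcal I$ satisfies
$$\mathbb E_i[\pi V]=\int_0^{1/\eta}F'(L(t))\;\mathbb E_i[V\,\mathbf 1\{tZ<1\}]\,dt. \tag{1}$$
Taking $V=Z$ gives $\mathbb E_i[\pi Z]=\int_0^{1/\eta} F'(L)L'\,dt=1$.

Choose $t_y\in[0,1/\eta]$ with $L(t_y)=y$. For almost every $t\le t_y$,
$$\mathbb E_i[Y\,\mathbf 1\{tZ<1\}]\ \ge\ (y-L)+tL'\ \ge\ (y-L)\frac{L'}z+\frac LzL'\ =\ \frac yz\,L' .$$
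The first inequality uses $Y\le1$. The second uses $y-L\ge0$, $L'\le z$ and $t\ge L/z$.

For $V=Y$ the integrand in (1) is nonnegative. Restricting the integral to $[0,t_y]$ gives
$$\mathbb E_i[\pi Y]\ge\frac yz\int_0^{t_y}F'(L)L'\,dt=\frac{yF(y)}z .$$
Finally, (P1) follows from $X\le Z$, and (P2) follows from $1+\mathbb E_i[\pi(Y-X)]\ge\mathbb E_i[\pi Y]$. ∎

### A.3 Proof of Lemma 6.4

For $m=1$ take $F_1(u)=u$. For $m\ge2$ we use Sonin's monotone envelope (Szegő, 1975, Chapter 7). Put $\ell=m+1$ and $u=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and define
$$K(\phi)=\frac{\sin\ell\phi}{\ell\sin\phi},\qquad H(u)=K(\phi)^2+\frac{K'(\phi)^2}{\ell^2-1}.$$
We have $K=U_m(\cos\phi)/\ell$, where $U_m$ is the Chebyshev polynomial of the second kind. As $U_m$ is even or odd, $H$ is a polynomial in $u$ of degree at most $m$. Moreover $H\ge0$ and $H(0)=1$.

Differentiating $K\sin\phi$ twice gives $K''+2\cot\phi\,K'+(\ell^2-1)K=0$. Therefore
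$$\frac{dH}{d\phi}=-\frac{4\cot\phi\,(K')^2}{\ell^2-1}\le0,$$
so $H$ is nonincreasing on $[0,1]$.

Let $r=K\cos\phi=\ell^{-1}\cot\phi\,\sin\ell\phi$. Then $K'\sin\phi=\cos\ell\phi-r$, and so
$$(\ell^2-1)\,uH(u)\le\sin^2\ell\phi+(\cos\ell\phi-r)^2=1-2r\cos\ell\phi+r^2 .$$
If $\ell\phi\le\pi/2$, then $r$ and $\cos\ell\phi$ lie in $[0,1]$, and the right side is at most 2. Otherwise $\ell^{-1}\cot\phi\le1/(\ell\phi)<2/3$, and the right side is at most
$$1+\cos^2\ell\phi+2r^2\le1+\cos^2\ell\phi+\tfrac89\sin^2\ell\phi\le2 .$$
Thus $uH(u)\le2/m^2$, and in particular $H(1)<1$. The polynomial $F_m=(1-H)/(1-H(1))$ is a ramp with $1-F_m\le H$. ∎

We will also use Markov's inequality in the following form: a polynomial of degree at most $m$ that maps $[0,1]$ into $[0,A]$ has derivative at most $Am^2$ in absolute value there. Applying it twice gives
$$0\le F_m'\le m^2,\qquad |F_m''|\le m^4\qquad\text{on }[0,1]. \tag{2}$$

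### A.4 Proof of Lemma 6.5

Write $F_m'=\sum_{j=0}^{k-1}c_jB_j$ in the Bernstein basis $B_j(u)=\binom{k-1}ju^j(1-u)^{k-1-j}$. Given a record and $t>0$, let $\xi_2,\dots,\xi_k$ be independent Bernoulli variables with means $\min\{tZ(i_l),1\}$. Define
$$w=\int_0^{1/Z(i_1)}\mathbb E_\xi\bigl[c_{\xi_2+\dots+\xi_k}\bigr]\,dt .$$
After averaging over $i_2,\dots,i_k$, the sum of the $\xi_l$ is binomial with parameters $k-1$ and $L(t)$. The integrand then has mean $F_m'(L(t))$, which proves unbiasedness. Since $Z\ge\eta$, it remains to show that $|c_j|\le m^34^{m^2/k}$.

We use the Bernstein–Durrmeyer operator (Derriennic, 1981),
$$\mathcal Af=\sum_{j=0}^{k-1}B_j\cdot k\int_0^1B_jf ,$$
which is self-adjoint on $L^2[0,1]$. The beta integral gives
$$k\int_0^1B_j(u)\,u^l\,du=\frac{(j+1)\cdots(j+l)}{(k+1)\cdots(k+l)} .$$
By the formula for binomial factorial moments, $\mathcal A$ maps $u^l$, for $l<k$, to a polynomial of degree $l$ with leading coefficient $\lambda_l=\prod_{h=1}^l\frac{k-h}{k+h}$. So $\mathcal A$ restricts to a self-adjoint operator on polynomials of degree less than $m$, with least eigenvalue $\lambda_{m-1}>0$.

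By (2), it follows that $F_m'=\mathcal Af$ for a polynomial $f$ of degree less than $m$ with $\|f\|_2\le m^2/\lambda_{m-1}$. The orthonormal Legendre polynomials on $[0,1]$ are bounded by $\sqrt{2l+1}$, so $\|f\|_\infty\le m\|f\|_2$. Each $c_j=k\int B_jf$ is a weighted average of $f$. Hence $|c_j|\le m^3/\lambda_{m-1}$. Finally,
$$\log\frac1{\lambda_{m-1}}\le k\int_0^{m/k}\log\frac{1+u}{1-u}\,du=k\sum_{j\ge1}\frac{(m/k)^{2j}}{j(2j-1)}\le\frac{m^2}k\log4 .\qquad∎$$

### A.5 Proof of Theorem 2

**A potential for the prices.** Write $L_{v,q}$ for the function in Definition 6.1, and set
$$W(q)=\mathbb E_v\int_0^{1/\eta}F_m(L_{v,q}(t))\,\frac{dt}t .$$
The inner integral is monotone in the function $Z$. When $Z$ is a constant $z\ge\eta$, it equals $\int_0^1F_m(u)\,du/u+\log(z/\eta)$. Since $\eta\le Z\le1+\eta$, the values of $W$ lie in an interval of length at most $\log(2/\eta)$.

Let $q_\zeta=(1-\zeta)q+\zeta C$ and $Y=X_{v,C}$, so that $Z_\zeta=Z+\zeta(Y-X)$. The map $\zeta\mapsto\min\{tZ_\zeta(i),1\}$ is $t$-Lipschitz. At each $\zeta$, it is differentiable for almost all $(t,i)$. Dominated convergence and (1) give
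$$\frac{d}{d\zeta}W(q_\zeta)=\mathbb E_v\mathbb E_i[\pi_{v,q_\zeta}(Y-X)] .$$

Passing from $q$ to $q_\zeta$ changes $1/Z(i)$ by at most $\zeta/\eta^2$, and changes $L(t)$ by at most $t\zeta$. By (2),
$$|\pi_{v,q_\zeta}(i)-\pi_{v,q}(i)|\le\frac{m^2\zeta}{\eta^2}+\frac{m^4\zeta}{2\eta^2}\le\Lambda\zeta .$$
Integrating over $\zeta\in[0,\gamma]$, we obtain
$$W(q_\gamma)\ge W(q)+\gamma\,G(q,C)-\Lambda\gamma^2/2 . \tag{3}$$

**Estimating the gap.** Let each batch contain $n_0$ records. Condition on the earlier batches, so that $q$ is fixed. By contraction, the functions $w\cdot s(v(i_1),C(i_1))$, $C\in\mathcal C$, have Rademacher complexity at most $w_{\max}\sqrt{d/n_0}$. Apply symmetrization and McDiarmid's inequality (Shalev-Shwartz and Ben-David, 2014, Chapter 26). With probability at least $1-\delta/T$, all their batch averages are within
$$w_{\max}\Bigl(2\sqrt{d/n_0}+\sqrt{2\log(2T/\delta)/n_0}\Bigr)$$
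of their means. This is at most $\tau/8$ for a suitable $n_0=O\bigl(w_{\max}^2\tau^{-2}(d+\log(T/\delta))\bigr)$.

Averaging over $C\sim q$ gives the same bound for $w\cdot X_{v,q}(i_1)$. By Lemma 6.5 and a union bound, with probability at least $1-\delta$ we have $|\widehat G(q,C)-G(q,C)|\le\tau/4$ for all $C$ in every round. Assume this event.

**Termination.** In a round that does not stop, the chosen $C$ has $G(q,C)\ge\tau/2$. By (3), the potential rises by at least $\tau^2/(8\Lambda)$. This cannot happen $T$ times, so the mechanism stops in Step 3.

At that point $G(q,C)\le\tau$ for all $C$, which gives (P3). Lemmas 6.2 and 6.4 give (P1) and (P2) with $\varepsilon_0=\varepsilon_m$. By Lemma 5.1, the output lies in the $(\varepsilon_m+2\tau,\alpha)$-core. Substituting into $n=Tn_0$ gives the first bound.

For the second bound take $m=\lceil2/\sqrt\varepsilon\rceil$ and $\tau=\varepsilon/4$. Then $m\le k$, $\varepsilon_m+2\tau\le\varepsilon$ and $m^2\le9/\varepsilon$. ∎

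## Appendix B. Proofs of the Quadratic Law and the Impossibility Theorem

### B.1 Proof of Lemma 6.7

**Matching moments.** Consider the nodes $t_l=b\sin^2\frac{l\pi}{2m}$ for $0\le l\le m$. We have $0=t_0<\theta_0<b/m^2\le t_1$. Let $p_l$ be the value at $\theta_0$ of the $l$-th Lagrange basis polynomial for these nodes. The product formula shows that $0<p_0<1$, and that $p_l$ has sign $(-1)^{l-1}$ for $l\ge1$.

Writing $[t]$ for a unit mass at $t$, define the positive measures
$$\sigma_+=\sum_{l\text{ odd}}p_l\,[t_l],\qquad \sigma_-=\sum_{l\ge2\text{ even}}|p_l|\,[t_l].$$
By interpolation, $[\theta_0]+\sigma_-$ and $\sigma_+$ have the same moments of orders $1,\dots,m$.

Let $P$ be the polynomial of degree $m$ with $P(b\sin^2\phi)=\sin^2m\phi$. It equals 1 at the odd nodes and 0 at the even nodes. Since $|\sin m\phi|\le m|\sin\phi|$, the total mass of $\sigma_+$ satisfies
$$|\sigma_+|=P(\theta_0)\le m^2\theta_0/b=\rho .$$
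Since $\sum_lp_l=1$, we also have $|\sigma_-|=|\sigma_+|+p_0-1\le\rho$.

**The populations.** Label $M+1$ distinct orderings $0,1,\dots,M$. Take $J$ equally salient issues, and let $C_h$ choose ordering $h$ on all of them. An individual of *type* $(h,\theta)$ has a random profile. Independently on each issue, it is $h$ with probability $\theta$ and $0$ otherwise.

In population $j$, the types $(j,\theta)$ carry the measure $a([\theta_0]+\sigma_-)$ in $\theta$. For each $h\ne j$, the types $(h,\theta)$ carry $a\sigma_+$. The mass used is at most $a(1+M\rho)=1$. The remainder goes to the all-zero profile.

**Part 1.** Choose $a'\in(\alpha,a)$ and $\theta'\in(\varepsilon,\theta_0)$ with $a'(1-\varepsilon/\theta')>\omega$. For large $J$, the law of large numbers shows that population $j$ contains a group of mass $a'$ whose members have type $(j,\theta_0)$ and satisfy $u_v(C_j)\ge\theta'$.

These members get nothing from the other candidates. If $q(C_j)\le\omega$, they all have
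$$u_v(q)\le\omega\,u_v(C_j)<a'\bigl(u_v(C_j)-\varepsilon\bigr),$$
so they $\varepsilon$-block $q$.

**Part 2.** Given an individual's type, her answers on previously unasked issues are independent and identically distributed, however those issues are chosen. Any adaptive mechanism can therefore be simulated from one string of $k$ such answers per individual. It suffices to bound the distance between the laws of a single string by $\kappa$.

Compare population $j$ with a reference population in which every $h$ carries $a\sigma_+$ and the remainder is all-zero. The two laws differ only on strings over $\{0,j\}$. On a string with $r$ copies of $j$, the difference is $\int\theta^r(1-\theta)^{k-r}\,d\nu$, where
$$\nu=a([\theta_0]+\sigma_--\sigma_+)+c\,[0]$$
and $c$ makes the total mass zero.

The moments $\nu_l$ vanish for $0\le l\le m$. For $l>m$, $\nu_l$ is the difference of two numbers in $[0,b^l]$. Expanding $(1-\theta)^{k-r}$, we find that the $\ell_1$ distance between the laws is at most
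$$\sum_{r=0}^k\binom kr\sum_{l=r}^k\binom{k-r}{l-r}|\nu_l|=\sum_{l=m+1}^k2^l\binom kl|\nu_l|\le\kappa .$$
Each population is thus within total variation distance $\kappa/2$ of the reference, and any two are within $\kappa$. ∎

### B.2 Proof of Theorem 1

A finite issue set gives a finite candidate space, which has finite dimension. The upper bounds follow from Theorem 2 with $m=1$ and $m=k$, on letting $\tau\to0$.

For the lower bound, apply Lemma 6.7 with $M=N!-1$, $m=k$, $b=1$ and $\rho=(1-1/M)/2$. Then $\kappa=0$. If $\varepsilon<\rho^2/k^2$, then
$$a(1-\varepsilon/\theta_0)>a(1-\rho)=1/M,$$
so we may take $\omega=1/M$ and $\alpha=a/2$.

The output has the same distribution in all $M$ populations. Suppose that $\mathrm{PCS}(\varepsilon,\alpha,\delta)$ holds with $\delta<1/M$. By a union bound, with positive probability the output has $q(C_j)>1/M$ for every $j$, which is impossible. Hence $\varepsilon_k^*(s)\ge\rho^2/k^2$. Finally, $M\ge5$ gives $\rho\ge2/5$. ∎

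The same argument works for every $2\le M\le N!-1$. With $M=2$ it gives the bound $1/(16k^2)$ on a two-candidate instance, as used in Remark 6.9.

### B.3 Proof of Theorem 3

For any $1\le m\le k$ with $20m^2\varepsilon\le1$, apply Lemma 6.7 with $M=2$, $\rho=1/4$ and $b=20m^2\varepsilon$. Then $a=2/3$, $\theta_0=5\varepsilon$ and $a(1-\varepsilon/\theta_0)=8/15$. We may therefore take $\alpha=\omega=1/2$.

The events $q(C_1)>1/2$ and $q(C_2)>1/2$ are disjoint. Each must have probability at least $2/3$ in its own population, so $n\kappa\ge1/3$.

If $20k^2\varepsilon\le1$, choose $m=k$. Then $\kappa=0$, and no mechanism exists.

Otherwise choose $m=\lfloor1/(250k\varepsilon)\rfloor$, which is less than $k$. If $m=0$, the claimed bound is below 1 and there is nothing to prove. If $m\ge1$, then $b\le20mk\varepsilon<1$, and for $l>m$ we have
$$2ekb/l\le40e\,km\varepsilon\le40e/250<1/2 .$$
Thus $\kappa\le2^{-m}$, and $n\ge2^m/3\ge\frac16\,2^{1/(250k\varepsilon)}$. ∎

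## Appendix C. Proof in the Binary Case

### C.1 Proof of Theorem 4

Let $m=\lfloor k/3\rfloor$ and $F=1-(1-F_m)^3$. This is a ramp of degree at most $k$. With $c=2/m^2$, Lemma 6.4 gives
$$\mu:=\int_0^1u^2F'(u)\,du=\int_0^12u(1-F(u))\,du\le\int_0^\infty2u\min\{1,(c/u)^3\}\,du=\frac{12}{m^4}.$$
Also $1-F(1/2)\le4\mu$. Fix $\alpha,\tau\in(0,1)$ and $\eta=\alpha\tau$. We construct prices that satisfy Lemma 5.1 with $\varepsilon_0=20\mu$.

**The prices.** Let $r(i)\le1/2$ be the probability that $q$ gives to its less likely ordering on issue $i$. Every individual has $X(i)\in\{r(i),1-r(i)\}$. Put
$$S=X-r\in[0,1],\qquad \Delta=\eta+\mathbb E_ir,\qquad g=\frac12\Bigl(1+\frac{r+\eta}\Delta\Bigr),\qquad z=x+\eta=\Delta+\mathbb E_iS .$$
Then $\mathbb E_ig=1$, $g\ge1/2$, $r\le2\Delta g$ and $\Delta<2$. For $0\le t\le1/\Delta$, define
$$L(t)=\tfrac12\bigl(t\Delta+\mathbb E_i\min\{tS,g\}\bigr)\in[0,1].$$
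We have $L(1/\Delta)\ge1/2$, and almost everywhere
$$L'(t)=\tfrac12\bigl(\Delta+\mathbb E_i[S\,\mathbf 1\{tS<g\}]\bigr)\in[\Delta/2,\ z/2].$$
With all integrals over $t\in[0,1/\Delta]$, set
$$\pi(i)=\frac12\int F'(L)\,\mathbf 1\{tS(i)<g(i)\}\,dt,\qquad \bar\pi=\frac12\int F'(L)\,dt .$$
Then $0\le\pi\le\bar\pi$. Since $L'\le z/2$, we also have $\bar\pi\ge F(1/2)/z\ge(1-4\mu)/z$.

**Condition (P1).** Since $X=r+S$,
$$\mathbb E_i[\pi X]\le\bar\pi\Delta+\mathbb E_i[\pi S]=\int F'(L)L'\,dt\le1 .$$

**Condition (P2).** If $\pi(i)<\bar\pi$, then $S(i)>0$. On such an issue $X=1-r$, and so $Y-X\le r$. Therefore
$$\mathbb E_i[\pi(Y-X)]\ge\bar\pi(y-x)-\mathbb E_i[(\bar\pi-\pi)r].$$
Let $R(t)=\mathbb E_i[g\,\mathbf 1\{tS\ge g\}]$. We always have $R\le2L$. For $t<1/2$ we have $R(t)=0$, and for $t\ge1/2$ we have $L(t)\ge L(1/2)=z/4$. Hence $R\le8L^2/z$ throughout. Using $r\le2\Delta g$ and then $\Delta\le2L'$,
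$$\mathbb E_i[(\bar\pi-\pi)r]\le\Delta\int F'(L)R\,dt\le\frac{16}z\int F'(L)L^2L'\,dt\le\frac{16\mu}z .$$
For $y\ge x$, it follows that $\mathbb E_i[\pi(Y-X)]\ge(y-x-20\mu)/z$. Adding 1 to both sides gives (P2).

**Condition (P3).** Expand $F'$ in monomials. In the formula for $\pi(i_1)$, replace each power $L(t)^j$, $j\le k-1$, by
$$\prod_{l=2}^{j+1}\tfrac12\bigl(t\Delta+\min\{tS(i_l),g(i_l)\}\bigr).$$
This defines a weight $w(q)$ that is computable from the record and satisfies $\mathbb E[w(q)\mid v,i_1]=\pi_{v,q}(i_1)$. It is continuous in $q$, because both the integrand and the effective upper limit $1/\max\{\Delta,S(i_1)/g(i_1)\}$ are continuous.

Since $\mathcal I$ is finite, the lotteries form a finite-dimensional simplex. Let $\widehat V_C(q)$ be the sample average of $w(q)\,s(v(i_1),C(i_1))$. By Brouwer's theorem, the map sending $q$ to the Euclidean projection of $q+\widehat V(q)$ onto the simplex has a fixed point. The mechanism outputs one. At a fixed point,
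$$\widehat G(q,C):=\widehat V_C(q)-\sum_{C'}q(C')\widehat V_{C'}(q)\le0\qquad\text{for all }C .$$

There are finitely many possible records, so $w$ is bounded uniformly over records and lotteries. Thus $\sup_{q,C}|\widehat G-G|$ is at most a constant times the total variation distance between the empirical and true record distributions. On a finite set, this distance tends to zero in probability, uniformly over populations.

For large $n$, (P3) therefore holds with probability at least $1-\delta$. Lemma 5.1 gives $\mathrm{PCS}(20\mu+2\tau,\alpha,\delta)$. Letting $\tau\to0$ yields $\varepsilon_k^*(s)\le20\mu\le240/m^4$. ∎
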